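# Almost-Halting Recurrent GNNs and the Graded μ-Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

A halting recurrent graph neural network (GNN) runs until all nodes signal that they are done. We ask what can be computed if it is stopped once all but an ε fraction of the nodes do so. We prove that every sentence of the graded μ-calculus is defined by a halting GNN, with sum aggregation and ReLU, that reaches this point in a number of rounds *independent of the input graph*. The signalling nodes then hold the exact answers for a graph obtained by rewiring and relabelling only the remaining nodes. Nothing is assumed about degrees or graph structure. We also obtain a removal theorem for recursion: every graph can be changed at an ε fraction of its nodes so that a constant number of iterations of each fixpoint gives the exact semantics. For parity games with a fixed number of priorities, our bounds are polynomial in 1/ε. For general sentences, the proof evaluates the sentence in a limit model built from measures.

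## 1 Introduction

Recurrent graph neural networks (GNNs) repeat one message-passing layer for as long as the input requires, so they need a rule for stopping. In the model of Bollen, Van den Bussche, Vansummeren and Virtema (2025), each node exposes a halting bit, and the run ends when all these bits are set. They prove that such networks express the graded μ-calculus μGML without knowing the graph size. Their *counting algorithm* evaluates the approximations $\varphi^{(k)}$, in which every fixpoint of $\varphi$ is iterated $k$ times, for $k=1,2,\dots$. A node sets its bit when the approximation is stable at that node.

This rule lets a single node keep the whole graph running. Since stability is defined node by node, a natural question arises. *What if we stop when 99% of the nodes are done?* How early can that be, and what does the output then mean?

We cannot hope for correct answers at most nodes after a bounded number of rounds. A long path ending in a $p$-node and a long cycle without $p$ look alike from almost every node, yet they disagree everywhere on whether $p$ is reachable. Numerical analysis offers another standard, *backward error* (Wilkinson 1963): the output should be exactly right for a nearby input.

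Our main result is that all of μGML can be evaluated to this standard in constant time. For every sentence $\varphi$ we construct one halting GNN that defines $\varphi$ and has two further properties. First, for every $\varepsilon>0$, all but an $\varepsilon$ fraction of the nodes signal together within $T(\varepsilon)$ rounds, whatever the graph. Second, in every round, the outputs of the signalling nodes are the values of $\varphi$ in one common graph. That graph arises from the input by relabelling the other nodes and redirecting their outgoing edges into a fixed finite graph. The network knows neither $\varepsilon$ nor the graph size.

Two consequences concern the logic itself. Every graph is $\varepsilon$-close to one on which $\varphi^{(K)}$ equals $\varphi$, where $K$ depends only on $\varphi$ and $\varepsilon$. Moreover, a single fixpoint-free formula approximates $\varphi$ on all graphs whose answers are insensitive to small changes.

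The counting algorithm does not have the first property: it may need linearly many rounds before even half of the nodes signal. Our proof therefore takes a different route, in four steps. We replace stability by a locally checkable certificate, and show when the nodes that fail the check can be repaired. We then obtain nearly valid certificates by giving each fixpoint its own iteration bound. This settles parity games, but in general such certificates can assert combinations of facts that hold in no graph, and then the repair fails. The third and main step avoids such combinations by solving $\varphi$ exactly in a limit model and approximating the solution by modal formulae. Finally, we build a GNN that tries all certificates in turn.

Section 2 compares our results with earlier work, and Section 3 fixes notation. Section 4 defines almost-halting networks. Section 5 contains the construction, and Section 6 discusses its limits. Three supporting proofs are in the Appendix.

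## 2 Related work

The closest work is that of Bollen et al. (2025), from which we take the network model and the approximations. Our Theorem 5.1 contains their expressibility theorem, including its polynomial halting time. Bollen and Vansummeren (2026) have since shown that, on undirected graphs, μGML is also expressible by networks whose feature vectors converge.

Rosenbluth and Grohe (2026) show that recurrent GNNs that are given the graph size compute all computable functions invariant under colour refinement. Bonet (2026) characterises a class of converging networks with set aggregation by a fragment of the μ-calculus. All these results concern completed runs, whose length grows with the graph. We know of no earlier guarantee for μGML after a number of rounds independent of the graph.

Otto (1999) shows how to decide whether recursion can be eliminated from a μ-calculus formula over all structures. Lehr and Bruse (2026) study infinite words on which every formula equals a finite unfolding. We restrict neither the formula nor the graph, and allow a small change to the graph instead.

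In this respect our result resembles the local repair of hypergraph properties (Austin and Tao 2010), where finite statements are also derived from limit objects. It would be easy for hyperfinite graphs, which can be cut into pieces of bounded size (see Newman and Sohler 2013). Expanders and dense graphs admit no such cut.

Several of our tools are known. The certificates are the signatures of Streett and Emerson (1989), kept for false as well as true subformulae. The well-quasi-ordering argument in Lemma 5.12 is Kozen's (1988). Gogacz et al. (2017) use measures to control transfinite approximations of regular tree languages. The stack encoding in Section 5.4 is due to Siegelmann and Sontag (1995).

## 3 Preliminaries

**Graphs.** Graphs are finite, nonempty and directed, with loops allowed. Each node is labelled by a subset of a fixed finite set of propositions. We write $n$ for the number of nodes of the graph at hand.

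**Graded μ-calculus.** The formulae of μGML are given by

$$\varphi ::= p\mid\neg p\mid X\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_j\varphi\mid\Box_j\varphi\mid\mu X.\varphi\mid\nu X.\varphi\qquad(j\ge1).$$

Here $\Diamond_j\varphi$ says that at least $j$ successors satisfy $\varphi$, and $\Box_j\varphi$ says that fewer than $j$ successors falsify it. We omit the grade $j=1$. The operators $\mu$ and $\nu$ denote least and greatest fixpoints, and $\pi$ stands for either. No variable is bound twice. We write $[\![\varphi]\!]_V$ for the set of nodes satisfying $\varphi$ under the valuation $V$.

**Approximations and stability.** The formula $\pi^iX.\beta$ denotes the result of $i$ iterations of $\beta$, starting from the empty set for $\mu$ and from all nodes for $\nu$. Replacing every $\pi$ in $\varphi$ by $\pi^k$ gives $\varphi^{(k)}$. Bollen et al. (2025, Section 5.1) prove that

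$$[\![\varphi^{(k)}]\!]_V=[\![\varphi]\!]_V\quad\text{whenever }k>n.\tag{1}$$

A formula other than a fixpoint formula is *$k$-stable* at a node $v$ under $V$ if its direct subformulae are. For $\pi X.\beta$, put $Y_i=[\![\pi^iX.\beta^{(k)}]\!]_V$. This formula is $k$-stable at $v$ if $v$ lies in both or neither of $Y_{k-1},Y_k$, and $\beta$ is $k$-stable at $v$ under $V[X\mapsto Y_i]$ for all $i<k$.

**Recurrent GNNs.** A *simple recurrent GNN* initialises each node's feature vector from its label. In every round, it applies a fixed feedforward ReLU network to the node's vector and the sum of its successors' vectors. The *halting bit* and the *output bit* record whether two designated coordinates are positive. The network is *halting* if on every graph there is a round in which all halting bits are 1. It *defines* $\varphi$ if, in the first such round, the output bits are the truth values of $\varphi$.

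## 4 Almost-Halting Recurrent Graph Neural Networks

Let $U_t$ be the set of nodes whose halting bit is 0 in round $t$.

**Definition 4.1.** A recurrent GNN *almost halts within* $T$ if, for every $\varepsilon\in(0,1)$ and every graph, there is a round $t\le T(\varepsilon)$ with $|U_t|\le\varepsilon n$.

**Definition 4.2.** Let $G$ and $M$ be graphs, and let $U$ be a set of nodes of $G$. An *$M$-patch of $G$ at $U$* is obtained from the disjoint union of $G$ and $M$ by relabelling the nodes of $U$ and replacing their outgoing edges by edges into $M$.

A recurrent GNN is *$M$-correct* for $\varphi$ if, for every graph $G$ and round $t$, there is an $M$-patch $G'$ of $G$ at $U_t$ such that every node of $G$ outside $U_t$ outputs the truth value that $\varphi$ has at that node in $G'$.

A patch at the empty set is a disjoint union. Hence a halting network that is $M$-correct for $\varphi$ defines $\varphi$.

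The network of Bollen et al. tries $k=1,2,\dots$ in order, and a node signals only where $\varphi$ is $k$-stable. By the next proposition, this network need not almost halt within any $T$.

**Proposition 4.3.** *Let $\varphi=\nu Y.\mu X.\Diamond((p\wedge Y)\vee X)$ and fix $\varepsilon<1$. For every $N\ge1$ there is a graph with $n=O(N)$ nodes such that, for each $1\le k\le N$, the sentence $\varphi$ fails to be $k$-stable at more than $\varepsilon n$ nodes.*

*Proof.* Take $p$-nodes $w_N\to\dots\to w_0$, unlabelled nodes $u_0\to\dots\to u_N$, and edges $u_j\to w_j$. Add $\lceil(2N+2)/(1-\varepsilon)\rceil$ copies of $u_0$. By induction on $i$, the outer iterate $Y_i$ contains $w_j$ exactly when $j\ge i$. So the distance from $u_0$ to the $p$-nodes of $Y_{k-1}$ is $k$. Under $Y\mapsto Y_{k-1}$, the node $u_0$ and all its copies therefore enter the inner iteration at step $k$. ∎

The dependence on $1/\varepsilon$ must be at least linear.

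**Proposition 4.4.** *If a network is $M$-correct for $\mu X.(p\vee\Diamond X)$ and almost halts within $T$, then $T(1/(n+1))\ge n-1$ for all $n$.*

*Proof.* Take a path of $n$ nodes with $p$ only at its end. In some round $t\le T(1/(n+1))$ all nodes signal, so the first node outputs 1. If $t<n-1$, a single unlabelled node with a loop has the same feature vector in round $t$. This contradicts $M$-correctness on that graph. ∎

## 5 From μ-calculus to almost-halting recurrent GNNs

This section proves the following two theorems.

**Theorem 5.1.** *For every μGML sentence $\varphi$ there are a graph $M$, a function $T$, and a simple recurrent GNN with rational weights that*

1. *is $M$-correct for $\varphi$;*
2. *almost halts within $T$; and*
3. *is halting and defines $\varphi$, in a number of rounds polynomial in $n$.*

**Theorem 5.2.** *For $\varphi$ and $M$ as above and every $\varepsilon>0$, there is a number $K(\varepsilon)$ with the following property. Every graph has an $M$-patch at a set of at most $\varepsilon n$ nodes on which $[\![\varphi^{(k)}]\!]=[\![\varphi]\!]$ for all $k\ge K(\varepsilon)$.*

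For *unconstrained* sentences (Definition 5.6), which include those for parity games, we obtain $T$ and $K$ polynomial in $1/\varepsilon$.

Fix $\varphi$. Adding a vacuous fixpoint if necessary, let its fixpoint subformulae be $\pi_iX_i.\beta_i$ for $1\le i\le d$, where $d\ge1$. We number them so that enclosing fixpoints come first. Let $Q$ consist of the subformulae and variables of $\varphi$, and let $c\ge1$ bound its grades. A *modal formula* is built from propositions using Boolean operations and $\Diamond_1,\dots,\Diamond_c$.

### 5.1 Markings and patches

We need certificates both on graphs and in a limit model, so we define them algebraically. A *modal algebra* is a Boolean algebra $\mathbb A$ with an element $[p]$ for each proposition and monotone maps $\Diamond_1,\dots,\Diamond_c$. We put $\Box_j=\neg\Diamond_j\neg$. Examples are the node sets of a graph, and the modal formulae up to equivalence on graphs.

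For $\alpha\in Q$, define the monotone map $F_\alpha:\mathbb A^Q\to\mathbb A$ by

$$\begin{aligned}
F_p(Z)&=[p], & F_{\neg p}(Z)&=\neg[p],\\
F_{\beta\wedge\gamma}(Z)&=Z_\beta\wedge Z_\gamma, & F_{\beta\vee\gamma}(Z)&=Z_\beta\vee Z_\gamma,\\
F_{\Diamond_j\beta}(Z)&=\Diamond_jZ_\beta, & F_{\Box_j\beta}(Z)&=\Box_jZ_\beta,\\
F_{\pi_iX_i.\beta_i}(Z)&=Z_{X_i}, & F_{X_i}(Z)&=Z_{\beta_i}.
\end{aligned}$$

For $Z^1,\dots,Z^d\in\mathbb A^Q$, let $H(Z^1,\dots,Z^d)$ be the unique $Y\in\mathbb A^Q$ with $Y_{X_i}=Z^i_{\beta_i}$ for all $i$, and $Y_\alpha=F_\alpha(Y)$ whenever $\alpha$ is not a variable. It is obtained by recursion on $\alpha$, and $H$ is monotone.

A *signature* is a $d$-tuple of ordinals. We order signatures lexicographically, and write $\le_i$ and $<_i$ for the comparison of their first $i$ entries. For $\alpha\in Q$ we use two relations on signatures:

| | $\prec^+_\alpha$ | $\prec^-_\alpha$ |
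|---|---|---|
| $\alpha$ is not a variable | $\le$ | $\le$ |
| $\alpha=X_i$ and $\pi_i=\mu$ | $<_i$ | $\le_i$ |
| $\alpha=X_i$ and $\pi_i=\nu$ | $\le_i$ | $<_i$ |

A *mark* is a pair $\ell=(\tau,s)$, where $\tau\subseteq Q$ and $s$ assigns a signature to each element of $Q$. It claims that the members of $\tau$ are true and the others false. Each claim must follow in one step from claims with suitably small signatures. To express this, put

$$S(\ell,\alpha,\beta)=\begin{cases}
\{(\tau',s'):\beta\in\tau'\text{ and }s'(\beta)\prec^+_\alpha s(\alpha)\}&\text{if }\alpha\in\tau,\\
\{(\tau',s'):\beta\in\tau'\text{ or }s'(\beta)\not\prec^-_\alpha s(\alpha)\}&\text{if }\alpha\notin\tau.
\end{cases}$$

**Definition 5.3.** A *marking* of $\mathbb A$ is a family $P=(P_\ell)_{\ell\in L}$ of disjoint elements with join 1, indexed by a set $L$ of marks. We require $L$ to be finite unless $\mathbb A$ is complete. Write $P_S=\bigvee_{\ell\in S\cap L}P_\ell$. For $\ell=(\tau,s)$, put $Z^{\ell,\alpha}=(P_{S(\ell,\alpha,\beta)})_{\beta\in Q}$ and

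$$\mathrm{ok}_\ell(P)=\bigwedge_{\alpha\in\tau}F_\alpha(Z^{\ell,\alpha})\wedge\bigwedge_{\alpha\notin\tau}\neg F_\alpha(Z^{\ell,\alpha}),\qquad
\mathrm{ok}(P)=\bigvee_{\ell\in L}\big(P_\ell\wedge\mathrm{ok}_\ell(P)\big).$$

The marking is *valid* if $\mathrm{ok}(P)=1$. A marking of a graph assigns a mark $(\tau_v,s_v)$ to each node $v$, and is *valid at $v$* if $v\in\mathrm{ok}(P)$.

The next two lemmas are the usual soundness and completeness of signatures. The Appendix proves them in the form we need.

**Lemma 5.4.** *If a graph has a valid marking that uses at most $r$ signatures, then $[\![\varphi^{(k)}]\!]=[\![\varphi]\!]=\{v:\varphi\in\tau_v\}$ for all $k\ge r$.*

**Lemma 5.5.** *Every complete modal algebra has a valid marking.*

Call $\beta$ *visible* if some $\Diamond_j\beta$ or $\Box_j\beta$ belongs to $Q$. The *interface* of $(\tau,s)$ is the set of visible members of $\tau$. Write $(\tau',s')\sqsubseteq(\tau,s)$ if these marks have the same interface and $s'(\beta)\le s(\beta)$ for all visible $\beta$. Definition 5.3 directly gives three facts about graphs.

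- **(V1)** Validity at $v$ depends only on the label of $v$, its mark, and the multiset of its successors' marks. Multiplicities may be capped at $c$.
- **(V2)** Validity at $v$ is preserved when marks in this multiset are replaced by $\sqsubseteq$-smaller ones.
- **(V3)** Validity at $v$ is preserved when one strictly increasing map is applied to all ordinals in the marking.

**Definition 5.6.** An interface is *realizable* if it occurs in a valid marking of some graph. The sentence $\varphi$ is *unconstrained* if every set of visible formulae is realizable.

From now on, $M$ is a fixed graph with a valid marking in which every realizable interface occurs. A finite disjoint union provides one. By (V3), we may take its signatures in $\mathbb N^d$.

For example, the winning region of a parity game is defined by

$$\pi_1X_1\cdots\pi_dX_d.\big((e\wedge\Diamond\beta)\vee(\neg e\wedge\Box\beta)\big),\qquad\beta=\textstyle\bigvee_i(p_i\wedge X_i),$$

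where $e$ indicates the owner of a node and $p_i$ its priority. Only $\beta$ is visible, and it takes both values at sinks. So this sentence is unconstrained, and $M$ can consist of two sinks. Reachability is unconstrained too, as is the sentence of Proposition 4.3.

A *rule* is a marking $\chi=(\chi_\ell)_{\ell\in\Lambda}$ of the algebra of modal formulae. It induces a marking on every graph, valid exactly where the modal formula $\mathrm{ok}(\chi)$ holds. Let $\mathrm{out}(\chi)$ be the disjunction of the $\chi_{(\tau,s)}$ with $\varphi\in\tau$. A rule is *admissible* if all its marks have signatures in $\mathbb N^d$ and realizable interfaces.

**Lemma 5.7.** *Let $\chi$ be admissible, and let $U$ be the set of nodes of $G$ that falsify $\mathrm{ok}(\chi)$. There is an $M$-patch $G'$ of $G$ at $U$ such that*

1. *a node of $G$ outside $U$ satisfies $\varphi$ in $G'$ exactly when it satisfies $\mathrm{out}(\chi)$ in $G$; and*
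2. *$[\![\varphi^{(k)}]\!]=[\![\varphi]\!]$ on $G'$ whenever $k$ is at least the number of signatures of $\chi$ plus that of $M$.*

*Proof.* Mark $G$ according to $\chi$. Add to every signature entry a constant larger than all entries in $M$. For each $u\in U$, choose a node of $M$ with the same interface, and give $u$ the label, mark and successors of that node.

The resulting marking is valid on $M$, and on $U$ by (V1). The marks on $U$ have decreased under $\sqsubseteq$, so by (V3) and (V2) it is valid at the remaining nodes too. Now apply Lemma 5.4. ∎

It remains to find admissible rules that are valid at most nodes.

### 5.2 Approximations with separate bounds

We first give each fixpoint its own iteration bound. For $a,m\in\mathbb N^d$, define a $Q$-tuple of modal formulae by lexicographic recursion on $a$:

$$W(a;m)=H(Z^1,\dots,Z^d),\qquad
Z^i=\begin{cases}
\bot&\text{if }a_i=0,\ \pi_i=\mu,\\
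\top&\text{if }a_i=0,\ \pi_i=\nu,\\
W(a_{<i},a_i-1,m_{>i};m)&\text{if }a_i>0.
\end{cases}$$

Here $a_{<i}$ and $m_{>i}$ denote the entries before and after position $i$. On a given graph, we identify these formulae with the node sets they define.

Write $a\trianglelefteq a'$ if $a_i\le a_i'$ whenever $\pi_i=\mu$, and $a_i\ge a_i'$ whenever $\pi_i=\nu$. Comparing the arguments $Z^i$ one by one, induction on $a$ gives

$$W(a;m)\subseteq W(a';m')\quad\text{if }a\trianglelefteq a'\text{ and }m\trianglelefteq m'.\tag{2}$$

Let $m$ have positive entries. Let $I^+$ consist of the tuples $a$ with $a_i\le m_i$ for all $i$ and $a_i=m_i$ whenever $\pi_i=\nu$. Define $I^-$ in the same way with $\mu$ in place of $\nu$. The rule $\chi^m$ gives a node $v$ the following mark:

- $\tau_v=\{\alpha:v\in W(m;m)_\alpha\}$;
- for $\alpha\in\tau_v$, $s_v(\alpha)$ is the least $a\in I^+$ with $v\in W(a;m)_\alpha$;
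- for $\alpha\notin\tau_v$, $s_v(\alpha)$ is the least $a\in I^-$ with $v\notin W(a;m)_\alpha$.

As $\varphi$ is fixed, the number of marks is polynomial in $\max_i m_i$. So is the time needed to write $\mathrm{ok}(\chi^m)$ and $\mathrm{out}(\chi^m)$ as circuits, that is, with shared subformulae.

**Proposition 5.8.** *Let $k=\lceil d/\varepsilon\rceil+1$. For every graph there is an $m$ with entries at most $k^{2^{d-1}}$ such that $\chi^m$ is valid at all but at most $\varepsilon n$ nodes.*

*Proof.* Call $v$ *settled* if, for all $i$ and all $u\in\prod_{h<i}\{0,\dots,m_h\}$, it lies in both or neither of

$$B=W(u,m_i-1,m_{>i};m)_{\beta_i}\quad\text{and}\quad A=W(u,m_i,m_{>i};m)_{\beta_i}.$$

We first show that $\chi^m$ is valid at every settled node $v$. By (2), each $b\in I^+$ satisfies

$$W(b;m)_\beta\subseteq\{w:\beta\in\tau_w,\ s_w(\beta)\le b\}.$$

Let $\alpha\in\tau_v$ and $a=s_v(\alpha)$. It thus suffices to find $b\in I^+$ with $b\prec_\alpha^+a$ and $v\in F_\alpha(W(b;m))$.

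- If $\alpha$ is not a variable, take $b=a$.
- If $\alpha=X_i$ and $\pi_i=\mu$, then $a_i>0$. Take $b=(a_{<i},a_i-1,m_{>i})$.
- If $\alpha=X_i$ and $\pi_i=\nu$, then $a_i=m_i$. Since $v$ is settled, we can take $b=(a_{<i},m_i,m_{>i})$.

The case $\alpha\notin\tau_v$ is dual.

Now put $K_i=k^{2^{i-1}}$ and choose the $m_i\in\{1,\dots,K_i\}$ independently and uniformly. Fix $v$, $i$, a tuple $u\in\prod_{h<i}\{0,\dots,K_h\}$, and all entries of $m$ other than $m_i$. Let $B_t,A_t$ be the two sets above when $m_i=t$. By (2), the sequence $B_1,A_1,B_2,A_2,\dots$ is monotone. Hence $B_t$ and $A_t$ differ at $v$ for at most one $t$. The probability that $v$ is not settled is therefore at most

$$\sum_{i=1}^d\frac{\prod_{h<i}(K_h+1)}{K_i}=\sum_{i=1}^d\frac{K_i-1}{(k-1)K_i}\le\varepsilon.$$

So some $m$ leaves at most $\varepsilon n$ nodes unsettled. ∎

For unconstrained sentences, every $\chi^m$ is admissible. In general, separate bounds can produce impossible combinations of truth values. For instance, $\mu X.\Box X$ and $\nu Y.\Diamond Y$ are complementary, but $\mu^2X.\Box X$ and $\nu^5Y.\Diamond Y$ both fail at a node whose longest outgoing path has three edges. No rewiring makes both sentences false.

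### 5.3 Admissible rules from a limit model

**Proposition 5.9.** *For every $\varepsilon>0$ there is a finite set of admissible rules with the following property. For every graph and every probability distribution on its nodes, one of these rules is valid at a random node with probability greater than $1-\varepsilon$.*

**The space of theories.** The *theory* of a node is the set of modal formulae it satisfies. Let $\Omega$ be the closure, in the product topology, of the set of theories of nodes of graphs. It is a compact metrizable space with a basis of clopen sets. Its clopen sets are the sets $[\psi]=\{x:\psi\in x\}$, and $[\psi]$ is nonempty exactly when $\psi$ holds at a node of some graph.

For $j\le c$, let $R_j\subseteq\Omega^{1+j}$ be the closure of the set of tuples formed by the theories of a node and $j$ distinct successors. The following hold by taking limits and by compactness, respectively.

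- **(R1)** If $(x,y_1,\dots,y_j)\in R_j$ and $\psi\in y_i$ for all $i$, then $\Diamond_j\psi\in x$.
- **(R2)** Suppose that $\psi\in x$, and that every node satisfying $\psi$, in any graph, has distinct successors satisfying $\psi_1,\dots,\psi_j$. Then some $(x,y_1,\dots,y_j)\in R_j$ has $\psi_i\in y_i$ for all $i$.

**The limit model.** The successors of a typical node may be atypical, so one measure on $\Omega$ is not enough. We use all measures at once. Below, a *measure* is a finite Borel measure, $\lambda|A$ is a restriction, and $\ll$ denotes absolute continuity.

An element of $\mathbb B$ is a family $P=(P^\lambda)_\lambda$, indexed by all measures on $\Omega$. Each $P^\lambda$ is a Borel set modulo $\lambda$-null sets, and the family must be *coherent*: if $\lambda'\ll\lambda$, then $P^{\lambda'}=P^\lambda$ modulo $\lambda'$. (In functional analysis, this is the Boolean algebra of bands of measures.) We say that $\lambda$ *satisfies* $P$ if it is concentrated on $P^\lambda$.

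A *$j$-witness for $P$* is a measure on $R_j$ whose marginals on $y_1,\dots,y_j$ all satisfy $P$. Its *source* is its marginal on $x$. Define $(\Diamond_jP)^\lambda$ to be the largest Borel set $A$, modulo $\lambda$, such that $\lambda|A$ is the source of a $j$-witness for $P$. Interpret $p$ by the constant family $[p]$. The Appendix verifies that this makes $\mathbb B$ a complete modal algebra, with Boolean operations and arbitrary joins computed separately for each $\lambda$.

The central lemma says that modal formulae can imitate any finite partition of $\mathbb B$, including the successor counts. Approximating each part in measure would not suffice. Degrees are unbounded, so a tiny set of errors could contain a successor of every node.

**Lemma 5.10.** *Let $(P_\ell)_{\ell\in\Lambda}$ be a finite marking of $\mathbb B$, let $\lambda$ be a probability measure, and let $\eta>0$. There is a rule $(\chi_\ell)_{\ell\in\Lambda}$ such that, for all $x$ outside a set of $\lambda$-measure at most $\eta$,*

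$$\chi_\ell\in x\iff x\in P_\ell^\lambda,\qquad\quad\Diamond_j\chi_S\in x\iff x\in(\Diamond_jP_S)^\lambda$$

*for all $\ell\in\Lambda$, $S\subseteq\Lambda$ and $j\le c$.*

*Proof.* We find a fractional rule by a minimax argument and then round it.

Put $A_{S,j}=(\Diamond_jP_S)^\lambda$, and fix a $j$-witness $\sigma_{S,j}$ for $P_S$ with source $\lambda|A_{S,j}$. Let $\mathcal K$ be the set of families $\rho=(\rho_{S,j})$ in which $\rho_{S,j}$ is a measure on $R_j$ whose $x$-marginal is at most $\lambda|(\Omega\setminus A_{S,j})$. This set is nonempty, convex and weak\* compact.

Let $\mathcal F$ be the convex set of locally constant maps $f$ from $\Omega$ to probability vectors on $\Lambda$. Write $f_S=\sum_{\ell\in S}f_\ell$ and $g_{S,j}(x,y_1,\dots,y_j)=\sum_if_S(y_i)$. Define

$$C(f,\rho)=\sum_\ell\int_{P^\lambda_\ell}(1-f_\ell)\,d\lambda+\sum_{S,j}\int(j-g_{S,j})\,d\sigma_{S,j}+\sum_{S,j}\int\max(0,g_{S,j}-j+1)\,d\rho_{S,j}.$$

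All terms are nonnegative. The function $C$ is convex in $f$, and affine and continuous in $\rho$.

*Step 1: $\inf_fC(f,\rho)=0$ for each $\rho$.* Let $\xi$ be the sum of $\lambda$ and all marginals of all $\sigma_{S,j}$ and $\rho_{S,j}$. Let $f^*$ be the indicator vector of a Borel partition representing $(P^\xi_\ell)_\ell$. By coherence, the first two sums vanish at $f^*$.

An integrand in the third sum is nonzero only where all $y_i$ lie in $P_S^\xi$. The restriction of $\rho_{S,j}$ to that set is a $j$-witness for $P_S$. Its source therefore satisfies $\Diamond_jP_S$, and by coherence is concentrated on $A_{S,j}$. By the definition of $\mathcal K$, this source is zero. Hence $C(f^*,\rho)=0$.

Finally, indicators of clopen partitions approximate $f^*$ in $L^1(\xi)$, and $C(\cdot,\rho)$ is continuous in that norm.

*Step 2: one $f$ for all $\rho$.* Fan's minimax theorem (1953) allows infimum and maximum to be exchanged for a function that is convex in a variable ranging over a convex set, and concave and continuous in a variable ranging over a compact convex set. So for each $\delta>0$ there is an $f\in\mathcal F$ with $C(f,\rho)\le\delta$ for all $\rho\in\mathcal K$.

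Put $\theta=1/((c+1)|\Lambda|)$, and let the modal formula $\psi_S$ define the clopen set $\{f_S>1-\theta\}$. For each $\ell$, $S$ and $j$, each of the following implications fails on a set of $\lambda$-measure at most $\delta/\theta$.

- **(a)** If $x\in P_\ell^\lambda$, then $f_\ell(x)>1-\theta$.
- **(b)** If $x\in A_{S,j}$, then $\Diamond_j\psi_S\in x$.
- **(c)** If $x\notin A_{S,j}$, then $g_{S,j}<j-1+\theta$ on all tuples of $R_j$ starting with $x$.

For (a), apply Markov's inequality to the first sum. For (b), use the second sum: if $\Diamond_j\psi_S\notin x$, then by (R1) every tuple starting with $x$ has $j-g_{S,j}\ge\theta$.

For (c), let $D\subseteq R_j$ be the compact set on which $g_{S,j}\ge j-1+\theta$. The exceptional set $E$ is the projection of $D$ minus $A_{S,j}$. A continuous surjection between compact metric spaces has a Borel section, so $\lambda|E$ lifts to a measure on $D$. Taking this measure as $\rho_{S,j}$ gives $\theta\lambda(E)\le\delta$.

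Choose $\delta$ so small that the exceptional sets have total measure at most $\eta$.

*Step 3: rounding.* Order $\Lambda$, and let $\chi_\ell$ define the clopen set on which $\ell$ is the first largest coordinate of $f$. Then

$$[\psi_S]\subseteq[\chi_S]\subseteq\{f_S\ge1/|\Lambda|\}.$$

Let $x$ be unexceptional. The first equivalence follows from (a), since both sides describe partitions. By (b), $x\in A_{S,j}$ implies $\Diamond_j\chi_S\in x$.

For the converse, it suffices to show $\Diamond_j\chi_S\notin x$ for the least $j$ with $x\notin A_{S,j}$. Suppose that $\Diamond_j\chi_S\in x$. If $j>1$, then also $\Diamond_{j-1}\psi_S\in x$, by (b). By (R2), some tuple of $R_j$ starting with $x$ has $\psi_S\in y_i$ for $i<j$ and $\chi_S\in y_j$. On this tuple,

$$g_{S,j}\ge(j-1)(1-\theta)+(c+1)\theta\ge j-1+\theta,$$

contradicting (c). ∎

By Lemma 5.5, fix a valid marking $P=(P_\ell)_{\ell\in L}$ of $\mathbb B$, and discard the marks with $P_\ell=0$. The set $L$ may be infinite and its signatures transfinite.

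**Lemma 5.11.** *Let $L_0\subseteq L$ be finite, let $\lambda$ be a probability measure, and let $\eta>0$. There is a rule $\chi$ with marks in $L$ such that, outside a set of $\lambda$-measure at most $\eta$, every $x\in P^\lambda_\ell$ with $\ell\in L_0$ contains $\chi_\ell\wedge\mathrm{ok}(\chi)$.*

*Proof.* The sets $\{\ell\}$ and $S(\ell,\alpha,\beta)$, for $\ell\in L_0$ and $\alpha,\beta\in Q$, cut $L$ into finitely many classes. Choose one representative of each class and assign it the join of the parts in that class. This gives a finite marking $P'$. For $\ell\in L_0$ we have

$$P'_\ell=P_\ell\le\mathrm{ok}_\ell(P)=\mathrm{ok}_\ell(P').$$

Apply Lemma 5.10 to $P'$. The element $\mathrm{ok}_\ell(P')$ is a Boolean combination of elements $[p]$, $P'_{\ell'}$ and $\Diamond_jP'_S$. The formula $\mathrm{ok}_\ell(\chi)$ is the same combination of $p$, $\chi_{\ell'}$ and $\Diamond_j\chi_S$. So the two agree outside the exceptional set. ∎

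Unlike the approximations of Section 5.2, the limit model makes no impossible claims.

**Lemma 5.12.** *Every mark in $L$ has a realizable interface.*

*Proof.* Let $\ell\in L$. Since $P_\ell\ne0$, some probability measure satisfies $P_\ell$. Apply Lemma 5.11 to this measure with $L_0=\{\ell\}$ and $\eta=1/2$. Then $[\chi_\ell\wedge\mathrm{ok}(\chi)]$ is nonempty, so this formula holds at a node of a graph. Thus for every $\ell\in L$ there are a label and a finite multiset of successor marks *from $L$* that make a node marked $\ell$ valid.

There are finitely many interfaces, and a finite product of well-orders is a well-quasi-order. Hence there is a finite $L_1\subseteq L$ such that every mark in $L$ lies $\sqsubseteq$-above a mark in $L_1$. For each $\ell\in L_1$, lower the marks in its multiset to marks in $L_1$ and cap the multiplicities at $c$.

Build a graph on $L_1\times\{1,\dots,c\}$ in which $(\ell,i)$ has mark $\ell$, the label chosen for $\ell$, and successors realising this multiset. By (V1) and (V2), its marking is valid. It contains every interface occurring in $L$. ∎

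*Proof of Proposition 5.9.* Let $\lambda$ be a probability measure on $\Omega$. The $P_\ell^\lambda$ have join 1 in its measure algebra, so finitely many of them cover measure greater than $1-\varepsilon/2$. Lemma 5.11, with $\eta=\varepsilon/2$, gives a rule $\chi$ with marks in $L$ such that

$$\lambda([\mathrm{ok}(\chi)])>1-\varepsilon.\tag{3}$$

Replace its finitely many ordinals by natural numbers in the same order. By (V3) and Lemma 5.12, the rule is now admissible and still satisfies (3).

For fixed $\chi$, condition (3) defines a weak\* open set of probability measures, because $[\mathrm{ok}(\chi)]$ is clopen. These open sets cover the compact space of all probability measures on $\Omega$, so finitely many of them do. Given a distribution on the nodes of a graph, apply this to the law of the theory of a random node. ∎

### 5.4 Implementing the rules in a recurrent GNN

**Lemma 5.13.** *Let $(\zeta_i,\omega_i)_{i\ge1}$ be pairs of modal formulae whose circuits are computable in time polynomial in $i$. There are a simple recurrent GNN with rational weights and rounds $t_1<t_2<\cdots$, independent of the graph and polynomially bounded in $i$, with the following property. In round $t_i$, the halting and output bits are the truth values of $\zeta_i$ and $\omega_i$. In all other rounds, the halting bits are 0.*

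*Proof.* Every node runs the same controller, a stack machine without input, which generates the circuits in order. Each node also has a few Boolean registers and two data stacks, none of which the controller reads. All controllers therefore stay synchronised.

In one step, the controller may issue an instruction to load a proposition, apply a Boolean operation to registers, push or pop a data bit, test whether a register is 1 in at least $j\le c$ successors, or copy two registers to the halting and output bits. The halting bit is cleared in every step without this last instruction. Keeping gate values on the data stacks, the controller evaluates a circuit with polynomially many instructions.

It remains to perform one step in one round. Let $\mathrm{clip}(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. Following Siegelmann and Sontag, encode a stack $b_1b_2\cdots b_h$, top first, as $z=\sum_i(2b_i+1)4^{-i}$. Its top bit is $\mathrm{clip}(4z-2)$, and its nonemptiness bit is $\mathrm{clip}(4z)$. Pushing $b$ gives $(z+2b+1)/4$, and popping $b$ gives $\mathrm{clip}(4z-2b-1)$. If $y$ is the sum of a register over the successors, the modal test is $\mathrm{clip}(y-j+1)$.

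The finite control is a Boolean circuit. All candidate new values $z$ lie in $[0,1]$, so a control bit $b$ selects one through $\mathrm{ReLU}(z+b-1)=bz$. Hence the whole step is computed by a fixed feedforward ReLU network. ∎

*Proof of Theorems 5.1 and 5.2.* Obtain an admissible rule $\hat\chi^m$ from $\chi^m$ by replacing every mark with an unrealizable interface by one fixed mark of $M$.

We list admissible rules as follows. The odd positions contain the $\hat\chi^m$, ordered by the largest entry of $m$. At position $2i$, we read the binary expansion of $i$ as the code of a decision list that assigns marks according to modal formulae. If it does not describe an admissible rule, we use a fixed admissible rule instead. This test needs only the finite table of realizable interfaces. Every admissible rule appears in the list, up to equivalence.

Apply Lemma 5.13 to the formulae $\mathrm{ok}(\chi)$ and $\mathrm{out}(\chi)$ of the listed rules. In the rounds $t_i$, Lemma 5.7(1) supplies the patch required for $M$-correctness. In the other rounds no node signals, so any patch will do.

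Given $\varepsilon$, let $i$ be a position by which all rules from Proposition 5.9 have appeared. On every graph, one of them is invalid at no more than $\varepsilon n$ nodes, so we can take $T(\varepsilon)=t_i$. Applying Lemma 5.7(2) to the same finitely many rules proves Theorem 5.2.

For exact halting, apply Proposition 5.8 with $\varepsilon=1/(n+1)$. Some $\chi^m$, with entries polynomial in $n$, is valid at every node. All marks that it assigns on this graph then have realizable interfaces, so $\hat\chi^m$ induces the same marking. The network reaches this rule after polynomially many rounds, and all nodes signal.

Finally, if $\varphi$ is unconstrained, then $\hat\chi^m=\chi^m$. Using Proposition 5.8 in place of Proposition 5.9 makes $T$ and $K$ polynomial in $1/\varepsilon$. ∎

Backward error turns into ordinary error on inputs that are insensitive to patches. Call a graph *$(\varepsilon,\delta)$-robust* if no $M$-patch at a set of at most $\varepsilon n$ nodes changes the value of $\varphi$ at more than $\delta n$ of its nodes.

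**Corollary 5.14.** *For all $\varepsilon,\delta\in(0,1)$, there is one modal formula that agrees with $\varphi$ on all but at most $6\delta n$ nodes of every $(\varepsilon,\delta)$-robust graph.*

*Proof.* Apply Proposition 5.9 with $\varepsilon\delta$ in place of $\varepsilon$. Nodes show only finitely many patterns of validity under the resulting rules, and one disjoint union realises all of them. By von Neumann's minimax theorem, there is a distribution on these rules under which each node of each graph is invalid with probability at most $\varepsilon\delta$.

Draw $\chi$ from this distribution, and let $U$ be its set of invalid nodes in a robust graph. The event $|U|>\varepsilon n$ has probability at most $\delta$. Outside this event, $\mathrm{out}(\chi)$ errs on at most $|U|+\delta n$ nodes, by Lemma 5.7. The expected number of errors is thus at most $3\delta n$.

The weighted majority of the formulae $\mathrm{out}(\chi)$ is a modal formula. It errs only at nodes whose error probability is at least $1/2$, and there are at most $6\delta n$ of those. ∎

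Every modal formula is expressible by a fixed-depth GNN (Barceló et al. 2020). On robust inputs, such a network therefore approximates $\varphi$ without recurrence.

## 6 Concluding remarks

Allowing a small fraction of unfinished nodes removes the graph size from the time needed to evaluate μGML. The unfinished nodes also locate the error: changing them alone makes all other outputs correct.

Our proof of Proposition 5.9 uses compactness, and gives no explicit bound for sentences that are not unconstrained. We do not know whether $T$ and $K$ can always be polynomial in $1/\varepsilon$. For unconstrained sentences our exponent grows exponentially with $d$, while the lower bound of Proposition 4.4 is only linear.

Two further limits suggest questions. Our network stores stacks in rational numbers of growing precision, whereas the counting algorithm needs only bits and counters. Can the same guarantees be achieved with such features? Also, the theorems apply to undirected inputs, but the patches are directed. Whether an undirected graph always has a suitable undirected repair is left open.

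## Appendix

### A.1 Proofs for Section 5.1

*Proof of Lemma 5.4.* Fix $k\ge r$, and put

$$E_i(a)=\{w:X_i\in\tau_w,\ s_w(X_i)\le_i a\}.$$

We prove the following claim by induction on $\alpha$: if $\alpha\in\tau_v$, and $V(X_h)\supseteq E_h(s_v(\alpha))$ for all $X_h$ free in $\alpha$, then $v\in[\![\alpha^{(k)}]\!]_V$.

For literals this follows from validity, and for variables from the assumption on $V$. For Boolean and modal operators, validity gives $v\in F_\alpha(Z)$, where $Z_\beta=\{w:\beta\in\tau_w,\ s_w(\beta)\le s_v(\alpha)\}$. The sets $E_h(a)$ grow with $a$. So the induction hypothesis gives $Z_\beta\subseteq[\![\beta^{(k)}]\!]_V$ for each direct subformula $\beta$, and the claim follows by monotonicity.

Let $\alpha=\pi_iX_i.\beta_i$, and put $a=s_v(\alpha)$ and $Y_t=[\![\pi_i^tX_i.\beta_i^{(k)}]\!]_V$. Validity gives $v\in E_i(a)$, so it suffices to prove $E_i(a)\subseteq Y_k$.

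Take $w\in E_i(a)$ and put $b=s_w(\beta_i)$. By validity, $\beta_i\in\tau_w$ and $b\prec^+_{X_i}s_w(X_i)\le_i a$. Hence $E_h(b)\subseteq E_h(a)$ for all $h\le i$. The free variables of $\alpha$ have indices below $i$, so the induction hypothesis for $\beta_i$ yields

$$E_i(b)\subseteq Y_t\ \Longrightarrow\ w\in Y_{t+1}.\tag{4}$$

If $\pi_i=\nu$, then (4) gives $E_i(a)\subseteq Y_t$ for all $t$, by induction on $t$.

If $\pi_i=\mu$, rank the nodes $w\in E_i(a)$ by the first $i$ entries of $s_w(X_i)$, using ranks in $\{1,\dots,r\}$. Since $b<_is_w(X_i)$, all nodes of $E_i(b)$ have smaller rank than $w$. By (4) and induction, all nodes of rank at most $t$ lie in $Y_t$. As $k\ge r$, this proves the claim.

In particular, $\varphi\in\tau_v$ implies $v\in[\![\varphi^{(k)}]\!]$. Complementing all sets and exchanging $\mu$ with $\nu$ and $\prec^+$ with $\prec^-$ shows that $\varphi\notin\tau_v$ implies $v\notin[\![\varphi^{(k)}]\!]$. This holds for every $k\ge r$, so (1) identifies the common value with $[\![\varphi]\!]$. ∎

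*Proof of Lemma 5.5.* Let $\kappa$ be an infinite cardinal greater than $|\mathbb A^Q|$. For $a\in\kappa^d$, we define $Z^1(a),\dots,Z^d(a)$ in turn. Given the first $i-1$ of them, consider the following monotone map on the complete lattice $\mathbb A^Q$:

$$h_i^a(Z)=\pi_{i+1}Z^{i+1}\cdots\pi_dZ^d.\,H\big(Z^1(a),\dots,Z^{i-1}(a),Z,Z^{i+1},\dots,Z^d\big).$$

If $\pi_i=\nu$, let $Z^i(a)$ be its greatest fixpoint. If $\pi_i=\mu$, let $Z^i(a)$ be stage $a_i$ of the iteration $Y^\gamma=\bigvee_{\gamma'<\gamma}h_i^a(Y^{\gamma'})$.

Put $W_i(a)=h_i^a(Z^i(a))$ and $W(a)=W_d(a)=H(Z^1(a),\dots,Z^d(a))$. Also put $W_0=\pi_1Z^1\cdots\pi_dZ^d.H(Z^1,\dots,Z^d)$.

The element $W_{i-1}(a)$ is the $\pi_i$-fixpoint of $h_i^a$. It is therefore the join of $W_i(a)$ over all values of $a_i$. By downward induction, $W_i(a)$ is the join of the $W(b)$ for which $b$ agrees with $a$ in the first $i$ entries. In both cases for $\pi_i$, it follows that $Z^i(a)\le\bigvee\{W(b):b\prec^+_{X_i}a\}$. By the definition of $H$, for every $\alpha\in Q$,

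$$W(a)_\alpha\le F_\alpha\Big(\bigvee_{b\prec^+_\alpha a}W(b)\Big),\qquad\text{and}\qquad\bigvee_aW(a)=W_0.\tag{5}$$

The order-dual construction gives elements $W'(a)$ with

$$W'(a)_\alpha\ge F_\alpha\Big(\bigwedge_{b\prec^-_\alpha a}W'(b)\Big),\qquad\text{and}\qquad\bigwedge_aW'(a)=W_0.\tag{6}$$

For each $\alpha$, as $a$ ranges over the well-ordered set $\kappa^d$, the elements

$$D^+_{\alpha,a}=W(a)_\alpha\wedge\neg\bigvee_{b<a}W(b)_\alpha,\qquad D^-_{\alpha,a}=\neg W'(a)_\alpha\wedge\bigwedge_{b<a}W'(b)_\alpha$$

partition $(W_0)_\alpha$ and its complement, respectively. Finite meets distribute over arbitrary joins in a complete Boolean algebra. So

$$P_{(\tau,s)}=\bigwedge_{\alpha\in\tau}D^+_{\alpha,s(\alpha)}\wedge\bigwedge_{\alpha\notin\tau}D^-_{\alpha,s(\alpha)}$$

defines a marking.

Each set $\{b:b\prec^\pm_\alpha a\}$ is an initial segment of $\kappa^d$. Hence, for $\ell=(\tau,s)$ and $a=s(\alpha)$, the tuple $Z^{\ell,\alpha}$ is the argument of $F_\alpha$ in (5) if $\alpha\in\tau$, and in (6) otherwise. These inequalities give $P_\ell\le\mathrm{ok}_\ell(P)$ for every $\ell$. ∎

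### A.2 Proofs for Section 5.3

We verify that $\mathbb B$ is a complete modal algebra.

The measure algebra of a finite measure is complete, and each join in it is the union of a countable subfamily. For $\lambda'\ll\lambda$, the quotient map between the two measure algebras therefore preserves complements and arbitrary joins. So the coherent families form a complete Boolean algebra under componentwise operations.

Fix $P$ and $j$, and call a measure *good* if it is the source of a $j$-witness for $P$. Good measures have two closure properties.

- If $\lambda$ is good and $\lambda'\ll\lambda$, then $\lambda'$ is good. Indeed, multiply the witness by the density $(d\lambda'/d\lambda)(x)$. The new marginals are absolutely continuous with respect to the old ones, so those on $y_1,\dots,y_j$ still satisfy $P$.
- A countable sum of good measures is good if its mass is finite. Indeed, add the witnesses. By coherence, a sum of measures satisfying $P$ satisfies $P$.

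Thus the Borel sets $A$ for which $\lambda|A$ is good are closed under Borel subsets and countable unions. One of maximal measure is the largest modulo $\lambda$. So $A=(\Diamond_jP)^\lambda$ is well defined.

For coherence, let $\lambda'\ll\lambda$ have density $g$. Then $\lambda'|A$ is good. Conversely, suppose that $\lambda'|B$ is good. Since $\lambda|(B\cap\{g>0\})\ll\lambda'|B$, the former measure is good too, and so $B\subseteq A$ modulo $\lambda'$. Hence $(\Diamond_jP)^{\lambda'}=A$ modulo $\lambda'$.

Finally, if $P\le P'$, then every witness for $P$ is a witness for $P'$. So $\Diamond_j$ is monotone. ∎
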